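\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Consistency of divergences]{A short proof of the consistency of divergences for positive definite matrices of different dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A divergence on positive definite (PD) matrices can be extended to matrices of different dimensions by a point-set distance in either the smaller or the larger dimension. Liu and Ye showed that the two extensions agree for five families of divergences and their symmetrizations. We give a short proof of this theorem. After one matrix inversion, the two extensions become the same minimization problem, posed for $M^\ast M$ and for $MM^\ast$, where $M$ is a single rectangular matrix. From this observation we obtain: \emph{(1)} The theorem and its explicit formula, for all parameters, with the usual convention that a log-det divergence is infinite outside its domain. \emph{(2)} An exact identity behind Liu and Ye's inequality for congruence invariant geodesic distances. \emph{(3)} Closed forms for the two minimizers in \emph{(1)}, and their uniqueness whenever the minimum is finite.
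\end{abstract}
\maketitle

\section{Introduction}
Positive definite (PD) matrices describe covariances, inner products and ellipsoids, and many distances and divergences are available for comparing them \cite{Bhatia07,CCA15}. The standard ones take two arguments of the same size. Covariances of different numbers of variables, or the nonsingular parts of semidefinite matrices of different ranks, therefore lead to the question: \emph{how should a divergence be extended to PD matrices of different dimensions?}

Point-set distances offer two answers. Let $C$ and $D$ be PD matrices of sizes $r\le s$, and let the subscript $11$ indicate the upper left $r\times r$ block. One may measure from $C$ to the set of $r\times r$ PD matrices $X\succeq D_{11}$, or from the set of $s\times s$ PD matrices $Y$ with $Y_{11}\preceq C$ to $D$. The two problems look rather different. For instance, take the geodesic distance and
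\[
C=1,\quad D=\begin{bmatrix}2&1\\1&1\end{bmatrix}.
\quad\text{The minimizers are}\quad
X=2,\quad Y=\begin{bmatrix}1&1/2\\1/2&3/4\end{bmatrix}.
\]
Nevertheless, both minima equal $\log 2$. Such an agreement is called \emph{consistency}.

Consistency was established for subspaces by Ye and Lim \cite{YL16}, for the geodesic distance on PD matrices by Lim, Sepulchre and Ye \cite{LSY19}, and for probability distributions by Cai and Lim \cite{CL22}. Liu and Ye \cite[Theorem~6.5]{LY23} extended the result of \cite{LSY19} to five families of divergences and their symmetrizations. This theorem supplies the explicit formulae for their bundle-based similarity measurement, and it is the theorem that we reprove.

The two earlier proofs for PD matrices solve the two problems separately. In \cite[Section~5]{LSY19}, the first problem is treated by simultaneous diagonalization and monotonicity of eigenvalues. The second needs, in addition, a block elimination with a Schur complement, another normal form, and Cauchy interlacing. The proof in \cite[Lemmas~6.1 and~6.2]{LY23} takes over this reduction. It arrives at two different optimization problems over ordered tuples, one of which also involves a choice of $r$ indices out of $s$, and then compares them.

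In this paper, we show that there is only one problem to solve. The constraint $Y_{11}\preceq C$ is a lower bound on the whole of $Y^{-1}$. After normalization, the two constraints read $Z\succeq M^\ast M$ and $Z\succeq MM^\ast$ for one matrix $M$ (cf.\ Lemma~\ref{lem:common}). Consistency then holds because $M^\ast M$ and $MM^\ast$ have the same nonzero eigenvalues. Block elimination, interlacing and the second computation all disappear. We prove the following:
\begin{enumerate}[(a)]
\item The consistency theorem of \cite{LY23} and its explicit formula, over $\mathbb{R}$ or $\mathbb{C}$ and for all parameters (cf.\ Subsection~\ref{subsec:div}). Log-det divergences are taken to be $+\infty$ outside their domains, as in \cite{CCA15}. Some such convention is necessary (cf.\ Remark~\ref{rem:domain}).
\item The other theorem of that paper \cite[Theorem~6.4]{LY23}, an inequality for congruence invariant geodesic distances, sharpened to an identity (cf.\ Subsection~\ref{subsec:geo}).
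\item Closed forms for the minimizers in (a), and their uniqueness when the minimum is finite (cf.\ Subsection~\ref{subsec:proj}).
\end{enumerate}

The individual ingredients are not new. Rewriting $Y_{11}\preceq C$ in terms of $Y^{-1}$ is an instance of the Schur complement criterion \cite[Section~A.5.5]{BV04}, although we verify it directly. Lemma~\ref{lem:box} is the argument used for the first problem in \cite[Lemma~5.3]{LSY19} and \cite[Lemma~6.1]{LY23}, and the scalar property of the five families that we need was observed in \cite{LY23}. Solving nearness problems by truncating eigenvalues is classical \cite{Higham88}; see \cite{Wang26} for a recent general treatment. Our contribution is the identification of the two problems through $M$, which to our knowledge has not appeared before. The proofs below rely only on the spectral theorem and the singular value decomposition.

\section{Preliminaries and notations}
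\subsection{Positive definite matrix}
All matrices are over a fixed field, $\mathbb{R}$ or $\mathbb{C}$. We write $\Herm_n^{++}$ for the set of $n\times n$ PD matrices, and $A\preceq B$ when $B-A$ is positive semidefinite. If $Z$ is similar to a Hermitian matrix, then $\lambda(Z)$ is the vector of its eigenvalues $\lambda_1(Z)\ge\dots\ge\lambda_n(Z)$. Two elementary facts will be used.
\begin{enumerate}
\item[(F1)] If $N$ is an $s\times r$ matrix with $r\le s$, then the eigenvalues of $NN^\ast$ are those of $N^\ast N$ together with $s-r$ zeros. In particular, $N^\ast N\preceq I_r$ if and only if $NN^\ast\preceq I_s$.
\item[(F2)] If $A\preceq B$ are $n\times n$ Hermitian matrices, then $\lambda_k(A)\le\lambda_k(B)$ for every $k$.
\end{enumerate}
The first is read off from a singular value decomposition of $N$. The second is Weyl's monotonicity principle: the span of the first $k$ eigenvectors of $A$ and the span of the last $n-k+1$ eigenvectors of $B$ share a unit vector $x$, and $\lambda_k(A)\le x^\ast Ax\le x^\ast Bx\le\lambda_k(B)$.

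\subsection{Point-set distances}
Throughout, $r\le s$ are positive integers, $C\in\Herm_r^{++}$ and $D\in\Herm_s^{++}$. Following \cite{LSY19}, let
\[
\Omega_-(D)\coloneqq\{X\in\Herm_r^{++}: D_{11}\preceq X\},\qquad
\Omega_+(C)\coloneqq\{Y\in\Herm_s^{++}: Y_{11}\preceq C\}.
\]
Given functions $\delta_n$ on $\Herm_n^{++}\times\Herm_n^{++}$, the two point-set distances are
\[
\delta_r(C,\Omega_-(D))\coloneqq\inf_{X\in\Omega_-(D)}\delta_r(C,X),\qquad
\delta_s(\Omega_+(C),D)\coloneqq\inf_{Y\in\Omega_+(C)}\delta_s(Y,D).
\]
We set $\mu_k\coloneqq\lambda_k(C^{-1}D_{11})$ for $1\le k\le r$, and $\mu_k\coloneqq0$ for $r<k\le s$.

\subsection{Divergences}\label{subsec:list}
The five families in \cite[Theorem~6.5]{LY23} are the following functions $\delta_n(X,Y)$ of $X,Y\in\Herm_n^{++}$. The parameters are real, with $\alpha\ne0$.
\begin{enumerate}[(a)]
\item $\alpha\beta$ log-det divergence: $\frac1{\alpha\beta}\log\det\frac{\alpha(X^{-1}Y)^\beta+\beta(Y^{-1}X)^\alpha}{\alpha+\beta}$, where $\beta\ne0$ and $\alpha+\beta\ne0$.
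\item Generalized Stein's loss: $\frac1{\alpha^2}\left[\tr(XY^{-1})^\alpha-\log\det(XY^{-1})^\alpha-n\right]$.
\item Generalized Burg divergence: $\frac1{\alpha^2}\left[\tr(X^{-1}Y)^\alpha-\log\det(X^{-1}Y)^\alpha-n\right]$.
\item Generalized Itakura--Saito log-det divergence: $\frac1{\alpha^2}\log\frac{\det(XY^{-1})^\alpha}{\det(I_n+\log(XY^{-1})^\alpha)}$.
\item Geodesic distance: $\lVert\log(X^{-1}Y)\rVert\coloneqq\bigl(\sum_{j=1}^n\log^2\lambda_j(X^{-1}Y)\bigr)^{1/2}$.
\end{enumerate}
The \emph{symmetrization} of $\delta_n$ is $\frac12(\delta_n(X,Y)+\delta_n(Y,X))$. In (a) with $\alpha\beta<0$, and in (d), a matrix under a determinant can have a nonpositive eigenvalue. The divergence is then defined to be $+\infty$, as in \cite[Section~3]{CCA15}.

\begin{remark}\label{rem:domain}
This convention is not spelled out in \cite{LY23}, but consistency fails if the formulae are read literally whenever the determinants are positive. Take (d) with $\alpha=1$, $C=1$ and $D=I_2$. Then $\delta_1$ is nonnegative wherever it is defined. However, $\varepsilon I_2\in\Omega_+(C)$ for $0<\varepsilon\le1$, and the formula for $\delta_2(\varepsilon I_2,D)$ gives $\log\frac{\varepsilon^2}{(1+\log\varepsilon)^2}$, which tends to $-\infty$ as $\varepsilon\to0$.
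\end{remark}

\section{Distance between non-equidimensional PD matrices}
For an $n\times n$ matrix $A\succeq0$, let $\Omega(A)\coloneqq\{Z\in\Herm_n^{++}:A\preceq Z\}$. We define
\[
J\coloneqq\begin{bmatrix}I_r\\0\end{bmatrix},\qquad M\coloneqq D^{1/2}JC^{-1/2}.
\]
Both are $s\times r$ matrices, and $Y_{11}=J^\ast YJ$. The matrix $M^\ast M=C^{-1/2}D_{11}C^{-1/2}$ has eigenvalues $\mu_1,\dots,\mu_r$. By (F1), $MM^\ast$ has eigenvalues $\mu_1,\dots,\mu_s$.

\begin{lemma}[common form]\label{lem:common}
The maps
\begin{align*}
\Omega_-(D)&\to\Omega(M^\ast M),& X&\mapsto C^{-1/2}XC^{-1/2},\\
\Omega_+(C)&\to\Omega(MM^\ast),& Y&\mapsto D^{1/2}Y^{-1}D^{1/2}
\end{align*}
are bijections. The images of $X$ and $Y$ are similar to $C^{-1}X$ and $Y^{-1}D$, respectively.
\end{lemma}
\begin{proof}
Each formula defines a bijection of the whole PD cone, and the similarities are given by $C^{1/2}$ and $D^{1/2}$. It remains to match the constraints. Clearly $D_{11}\preceq X$ if and only if $M^\ast M\preceq C^{-1/2}XC^{-1/2}$. For the second map, (F1) applied to $N=Y^{1/2}JC^{-1/2}$ gives
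\[
Y_{11}\preceq C\iff N^\ast N\preceq I_r\iff NN^\ast\preceq I_s\iff JC^{-1}J^\ast\preceq Y^{-1}.
\]
Multiplying on both sides by $D^{1/2}$ turns the last condition into $MM^\ast\preceq D^{1/2}Y^{-1}D^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:box}
For $n\in\{r,s\}$, let $\delta_n(X,Y)=\Phi_n(\lambda(X^{-1}Y))$, where $\Phi_n:(0,\infty)^n\to[0,\infty]$ is invariant under permutations of its variables. Let $T_n\coloneqq\{t\in(0,\infty)^n:t_k\ge\mu_k,\ 1\le k\le n\}$. Then
\[
\delta_r(C,\Omega_-(D))=\inf_{T_r}\Phi_r,\qquad\delta_s(\Omega_+(C),D)=\inf_{T_s}\Phi_s.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:common}, each point-set distance is the infimum of $\Phi_n(\lambda(Z))$ over $Z\in\Omega(A)$, where $A$ is $M^\ast M$ or $MM^\ast$. In both cases $A=Q\diag(\mu_1,\dots,\mu_n)Q^\ast$ with $Q$ unitary. If $Z\in\Omega(A)$, then $\lambda(Z)\in T_n$ by (F2). Conversely, if $t\in T_n$, then $Q\diag(t)Q^\ast\in\Omega(A)$.
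\end{proof}

\subsection{Consistency of divergences}\label{subsec:div}
We call $g:(0,\infty)\to[0,\infty]$ \emph{admissible} if $g(1)=0$ and $g$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$.

\begin{theorem}[consistency of divergences]\label{thm:div}
Let $g$ be admissible, let $a>0$ and let
\begin{equation}\label{eq:form}
\delta_n(X,Y)=\Bigl(\sum_{j=1}^ng(\lambda_j(X^{-1}Y))\Bigr)^a.
\end{equation}
Then for all $r\le s$ and $(C,D)\in\Herm_r^{++}\times\Herm_s^{++}$,
\begin{equation}\label{eq:main}
\delta_r(C,\Omega_-(D))=\Bigl(\sum_{k=1}^rg\bigl(\max\{1,\lambda_k(C^{-1}D_{11})\}\bigr)\Bigr)^a=\delta_s(\Omega_+(C),D).
\end{equation}
The divergences \emph{(a)--(e)} of Subsection~\ref{subsec:list} and their symmetrizations are all of the form \eqref{eq:form}.
\end{theorem}
\begin{proof}
The minimum of $\sum_{k=1}^ng(t_k)$ over $T_n$ is attained at $t_k=\max\{1,\mu_k\}$, since this choice minimizes every term. The terms with $k>r$ are $g(1)=0$. Hence Lemma~\ref{lem:box} gives \eqref{eq:main}.

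For the last assertion, note that $XY^{-1}$ is similar to $(X^{-1}Y)^{-1}$. Thus (a)--(e) have the form \eqref{eq:form} with $g$ and $a$ as in Table~\ref{tab:g}, where $g=+\infty$ if the argument of a logarithm is not positive. The functions $e^{\alpha u}p(u)$ and $1-\alpha u$ are monotone and equal $1$ at $u=0$, so in each row $g(e^u)$ is finite exactly on an open interval containing $0$. It vanishes at $0$, and on that interval its derivative has the sign of $u$. Therefore $g$ is admissible. Symmetrization leaves (e) unchanged, and in (a)--(d) it replaces $g(t)$ by $\frac12(g(t)+g(1/t))$, which is again admissible.
\end{proof}

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
& $g(e^u)$ & $\frac{d}{du}g(e^u)$ & $a$\\ \hline
(a) & $\frac1{\alpha\beta}\log p(u)$, where $p(u)=\frac{\alpha e^{\beta u}+\beta e^{-\alpha u}}{\alpha+\beta}$ & $\frac{e^{\beta u}-e^{-\alpha u}}{(\alpha+\beta)p(u)}$ & $1$\\ \hline
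(b) & $(e^{-\alpha u}+\alpha u-1)/\alpha^2$ & $(1-e^{-\alpha u})/\alpha$ & $1$\\ \hline
(c) & $(e^{\alpha u}-\alpha u-1)/\alpha^2$ & $(e^{\alpha u}-1)/\alpha$ & $1$\\ \hline
(d) & $-(\alpha u+\log(1-\alpha u))/\alpha^2$ & $u/(1-\alpha u)$ & $1$\\ \hline
(e) & $u^2$ & $2u$ & $1/2$\\ \hline
\end{tabular}
\medskip
\caption{Scalar functions of the five families}
\label{tab:g}
\end{table}

This completes the proof of \cite[Theorem~6.5]{LY23}. The remaining two subsections give further consequences of Lemmas~\ref{lem:common} and~\ref{lem:box}.

\subsection{Consistency of geodesic distance}\label{subsec:geo}
For $\alpha>0$ and $\beta>-\alpha/n$, consider the congruence invariant geodesic distances studied in \cite[Subsection~6.1]{LY23}:
\[
\delta_n^{\alpha,\beta}(X,Y)\coloneqq\sqrt{\alpha\lVert\log(X^{-1}Y)\rVert^2+\beta\log^2\det(X^{-1}Y)},\qquad X,Y\in\Herm_n^{++}.
\]
Consistency can fail for this family, but it is restored by a change of $\beta$.

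\begin{theorem}[consistency of geodesic distance]\label{thm:geo}
Let $r\le s$, $\alpha>0$ and $\beta>-\alpha/s$. Set $\beta'\coloneqq\alpha\beta/(\alpha+(s-r)\beta)$. Then $\beta'>-\alpha/r$, and for all $(C,D)\in\Herm_r^{++}\times\Herm_s^{++}$,
\[
\delta_s^{\alpha,\beta}(\Omega_+(C),D)=\delta_r^{\alpha,\beta'}(C,\Omega_-(D))\le\delta_r^{\alpha,\beta}(C,\Omega_-(D)).
\]
The inequality is an equality for all $(C,D)$ if and only if $\beta=0$ or $r=s$.
\end{theorem}
\begin{proof}
Let $m=s-r$. Then $\alpha+m\beta>0$ and $\alpha+r\beta'=\alpha(\alpha+s\beta)/(\alpha+m\beta)>0$. We apply Lemma~\ref{lem:box} in logarithmic coordinates. The square of the left-hand side is the infimum of
\[
\alpha\lVert u\rVert^2+\alpha\lVert v\rVert^2+\beta(S+\sigma)^2,\qquad S\coloneqq\sum_{k=1}^ru_k,\quad\sigma\coloneqq\sum_{j=1}^mv_j,
\]
over $u\in\mathbb{R}^r$ with $u_k\ge\log\mu_k$ and over all $v\in\mathbb{R}^m$. If $m\ge1$, the least value of $\lVert v\rVert^2$ for a given $\sigma$ is $\sigma^2/m$, and
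\[
\min_{\sigma\in\mathbb{R}}\Bigl(\frac\alpha m\sigma^2+\beta(S+\sigma)^2\Bigr)=\beta'S^2.
\]
If $m=0$, then $\beta'=\beta$. In both cases we are left with the infimum of $\alpha\lVert u\rVert^2+\beta'S^2$ over $u$, which is the square of $\delta_r^{\alpha,\beta'}(C,\Omega_-(D))$ by Lemma~\ref{lem:box}.

The inequality follows from $\beta-\beta'=m\beta^2/(\alpha+m\beta)\ge0$, and it is an equality if $\beta=0$ or $m=0$. Otherwise $\beta>\beta'$, and we take $C=I_r$ and $D=2I_s$. Every feasible $u$ then has $S\ge r\log2$, so the squares of the two sides differ by at least $(\beta-\beta')(r\log2)^2>0$.
\end{proof}

\subsection{Projection and lift}\label{subsec:proj}
Let $\varphi(t)\coloneqq\max\{1,t\}$, applied to a Hermitian matrix through its eigenvalues. The next proposition gives both the projection and the lift of \cite[Propositions~6.7 and~6.10]{LY23} by one argument.

\begin{proposition}[uniqueness of projection and lift]\label{prop:unique}
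Let $\delta_n$ be one of the divergences \emph{(a)--(e)} or its symmetrization, and suppose that the value \eqref{eq:main} is finite. Then
\[
D_-\coloneqq C^{1/2}\varphi(M^\ast M)C^{1/2}\qquad\text{and}\qquad C_+\coloneqq D^{1/2}\varphi(MM^\ast)^{-1}D^{1/2}
\]
are the unique minimizers of $\delta_r(C,\cdot)$ on $\Omega_-(D)$ and of $\delta_s(\cdot,D)$ on $\Omega_+(C)$, respectively.
\end{proposition}
\begin{proof}
Let $A$ be $M^\ast M$ or $MM^\ast$, with orthonormal eigenvectors $q_k$ for the eigenvalues $\mu_k$. By Lemma~\ref{lem:common}, we must show that $\varphi(A)$ is the only minimizer of $\sum_kg(\lambda_k(Z))$ on $\Omega(A)$. It is a minimizer by Theorem~\ref{thm:div}.

Let $Z$ be any minimizer. By (F2), $\lambda_k(Z)\ge\mu_k$, so $g(\lambda_k(Z))\ge g(\varphi(\mu_k))$. The two sums over $k$ are equal and finite, hence equality holds for each $k$. By Table~\ref{tab:g}, $g$ is strictly monotone on each side of $1$ where it is finite, and the same is true after symmetrization. Thus $\lambda_k(Z)=\varphi(\mu_k)$, and in particular $Z\succeq I$.

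Put $B_k=A$ if $\mu_k\ge1$ and $B_k=I$ otherwise. Then $Z-B_k\succeq0$ and $B_kq_k=\varphi(\mu_k)q_k$. The nonnegative numbers $q_k^\ast(Z-B_k)q_k$ add up to $\tr Z-\sum_k\varphi(\mu_k)=0$, so they all vanish. Since $Z-B_k\succeq0$, this forces $Zq_k=\varphi(\mu_k)q_k$ for every $k$, that is, $Z=\varphi(A)$.
\end{proof}

\begin{remark}
In \cite{LY23}, uniqueness is asserted only among matrices with prescribed eigenvalues, and the example $C=I_2$, $D=\diag(1,1/2,1)$ at the end of Subsection~6.3 there is said to have geodesic point-set distance $1$ and infinitely many minimizers. In that example $D_{11}\preceq C$, so the distance is in fact $0$. It is attained only at $X=C$ and $Y=D$, in agreement with Proposition~\ref{prop:unique}.
\end{remark}

\end{document}
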